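# Learning in Robust Markov Decision Processes When the Adversary Rarely Strikes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a robust Markov decision process can adapt to *where* an unobserved adversary acts. We ask whether it can also adapt to *how often*. Suppose that the nominal transitions are unknown and that an adaptive adversary secretly alters at most $D$ transitions in each episode of length $T$. The learner competes with the minimax value for $\rho D$ alterations, where $\rho$ is a positive integer and $1\le\rho D\le T-2$. With $A\ge2$ actions and $S\ge AT^3$ states, we show that the optimal expected regret over $m$ episodes is
$$\min\Big\{m,\ \sqrt{A^{\lceil (T-1)/\rho\rceil}\,m}\Big\},$$
up to factors polynomial in $S$, $A$, $T$ and $\log m$. In particular, matching the minimax value against one alteration per episode is as hard, up to these factors, as a bandit with one arm for every action sequence.

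## 1 Introduction

Robust Markov decision processes (MDPs) protect a decision maker against transitions chosen adversarially from an uncertainty set [Nilim and El Ghaoui, 2005, Iyengar, 2005]. The protection is expensive, because it prepares for the worst transition in every state and at every step.

There are two natural ways to reduce this expense. The first is to learn *where* the adversary acts. The OLRM algorithm of [Lim et al., 2013] knows neither the adversarial state-action pairs nor the transitions of the other pairs. It still has regret $\tilde{\mathcal O}(ST^{3/2}\sqrt{Am})$ against the minimax policy that knows both. The second is to limit *how often* the adversary acts. [Mannor et al., 2012] allow at most $D$ deviations from a nominal model, and solve the planning problem by dynamic programming when that model is known and the deviations are observed.

The aim of Lim et al. is to give only as much protection as the actual adversary requires. This suggests combining the two ideas. An adversary that deviates once per episode is admissible for OLRM, yet the benchmark of OLRM charges for a deviation at every visit to an adversarial pair. How far can this benchmark be raised?

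In this work, we show that it can hardly be raised at all. Fix the number of actions, and suppose that the adversary makes one hidden, adaptively timed deviation per episode. With regret polynomial in $S$ and $T$ and sublinear in $m$ at a polynomial rate, a learner can compete with the minimax value for order $T/\log T$ deviations, and for no smaller order. This follows from lower and upper bounds with the same exponent for every integer inflation $\rho$ of the budget, as long as $1\le \rho D\le T-2$. The lower bound uses at most $AT^3$ states. The upper bound is statistical, and we make no claim of computational efficiency.

Section 2 gives the setting and explains why existing results do not cover it. Section 3 presents the construction and the main result. Section 4 proves the lower bounds, Section 5 proves the upper bound, and Section 6 concludes.

## 2 Problem setting

We use the episodic model of [Lim et al., 2013]. The state space $\mathcal S$ and the action space $\mathcal A$ have sizes $S$ and $A$. The learner knows the rewards $r(s,a)\in[0,1]$ and a compact uncertainty set $\mathcal U(s,a)$ of next-state distributions for each pair. It knows neither the nominal transitions $p_{s,a}\in\mathcal U(s,a)$ nor the set $\mathcal F\subseteq\mathcal S\times\mathcal A$ of adversarial pairs. An episode has an arbitrary start state and steps $t=0,\dots,T-1$, where $T\ge2$. It therefore contains $T-1$ transitions.

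When a pair $(s,a)\in\mathcal F$ is executed, the adversary may *strike*, replacing $p_{s,a}$ for this one transition by any element of $\mathcal U(s,a)$. Its decision may depend on all states and actions so far and on private randomness. It knows the learner's algorithm but not the learner's private random draws. The learner sees states and rewards, and does not see strikes. A *$D$-adversary* strikes at most $D$ times per episode, along every history.

Let $V^D(s)$ be the largest expected total reward that can be guaranteed from $s$ against all $D$-adversaries by a policy that knows $p$, $\mathcal F$ and $D$. The policy may be randomized and history-dependent. The value $V^D$ is nonincreasing in $D$. At the two ends, $V^0$ is the optimal value of the nominal MDP and $V^{T-1}$ is the benchmark of OLRM.

For a positive integer $\rho$, the regret of a learner facing a $D$-adversary is
$$\Delta_\rho(m)=\sum_{i=1}^m\Big(V^{\rho D}(s_0^i)-\sum_{t=0}^{T-1}r(s_t^i,a_t^i)\Big).$$
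Taking $\rho=1$ asks for exactly the protection needed. A larger $\rho$ lets the learner over-insure by that factor.

Three features separate this problem from earlier ones:

1. The budget couples different steps, and the remaining budget is hidden.
2. The adversary decides when to strike as the episode unfolds.
3. Every episode may be affected.

The first feature rules out the known algorithms for an unobserved opponent. [Tian et al., 2021] obtained regret of order $m^{2/3}$ against the value of a Markov game. [Appel and Kosoy, 2025] obtained order $\sqrt m$ for robust MDPs with unknown uncertainty sets. [Liu et al., 2026b] obtained $\tilde{\mathcal O}(T^{3/2}S\sqrt{Am})$ against the stronger empirical Nash value of [Liu et al., 2026a]. All these benchmarks take a separate worst case at each step. If strikes were announced, their count could be added to the state, and the result of Appel and Kosoy would give polynomial regret.

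The second feature distinguishes our setting from that of [Schlisselberg et al., 2026], where the adversarial steps form a fixed set. Their regret is exponential only in the size of that set, even against the best policy in hindsight. The third feature makes corruption bounds such as those of [Lykouris et al., 2021] vacuous, since they grow at least linearly with the number of corrupted episodes.

Exponential lower bounds are known for regret against the best policy in hindsight [Tian et al., 2021], and they are a main reason for using a minimax benchmark. Our lower bound applies to a minimax benchmark itself. The following example shows the mechanism.

Consider three gates in a row, each with one correct action. The correct action passes its gate with probability $1$, and every other action passes with probability $1/2$. The learner wins by passing all three. The adversary has one strike, which can lower a passing probability to $1/4$. The correct sequence therefore guarantees a winning probability of $1/4$.

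Now let the adversary toss a private coin. With probability $2/3$ it strikes the first correct action that the learner plays, and otherwise it strikes the second. The first correct action passes with probability $\frac23\cdot\frac14+\frac13=\frac12$. The first two both pass with probability $\frac14$, so the second also has conditional passing probability $\frac12$. One strike has made two correct actions look exactly like wrong ones. The learner sees no difference until it plays all three.

Making a good action imitate a bad one is standard in corruption lower bounds (e.g., [Ye et al., 2024]), where each imitation is charged to the budget. Our point is that a single strike, suitably randomized, can pay for any prescribed number of exact imitations.

## 3 Construction and main result

### 3.1 The lock

Our MDP is a variant of the familiar combination lock. It has integer parameters $1\le n\le T-1$, $b\ge0$ and $k\ge D\ge1$, and real parameters $q\in(0,1]$ and $\lambda\in(0,1)$. Put $\theta=\lambda^{k/D}$, so that $\theta\le\lambda$.

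There are two absorbing states, *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. The other states are pairs $(t,y)$, where $0\le t<n$ and $y\in\mathcal A^{\min(t,b)}$ records the last $\min(t,b)$ actions. Every episode starts at the single state with $t=0$.

An action at $(t,y)$ either leads to *lose* or *survives*. Survival leads to level $t+1$ with the record updated, or to *win* if $t=n-1$. We identify a transition with its survival probability. All these pairs belong to $\mathcal F$ and have the same uncertainty set $[\theta q,q]$.

The nominal model depends on a secret *key* $z\in\mathcal A^n$. At each level, the pair used by the action sequence $z$ is *marked*. Marked pairs survive with probability $q$, and all others with probability $\lambda q$. Only $z$ is unknown to the learner.

### 3.2 The masking adversary

The adversary in Figure 1 spreads its $D$ strikes over the first $k$ marked pairs that the learner executes.

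> At the start of each episode:
>
> 1. Draw a fresh $\zeta\in(0,1]$ with $\Pr(\zeta\le x)=(1-\theta^x)/(1-\theta)$.
> 2. For $c=0,\dots,k$, let $N(c)$ be the number of integers $j\ge0$ with $j+\zeta\le cD/k$.
>
> When the learner executes its $c$-th marked pair of the episode:
>
> 3. If $c\le k$ and $N(c)>N(c-1)$, strike and set the survival probability to $\theta q$.

Figure 1: The masking adversary.

We have $N(0)=0$ and $N(k)=D$. Since $D\le k$, the increments of $N$ are $0$ or $1$. Hence this is a $D$-adversary, and it strikes exactly $N(c)$ of the first $c$ marked pairs.

### 3.3 Main result

Throughout, let
$$L=\lceil (T-1)/\rho\rceil .$$

**Theorem 1.** *Let $A\ge2$, and let $D,\rho$ be positive integers with $\rho D\le T-2$. For every $m$ and every learner, there are a robust MDP with at most $AT^3$ states and a $D$-adversary such that*
$$\mathbb E\,\Delta_\rho(m)\ \ge\ \frac{1}{200\,T^2}\min\big\{m,\sqrt{A^Lm}\big\}.$$
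*This holds even if the learner is told $\mathcal F$ and $D$. When $\rho=1$, $T+1$ states suffice.*

Adding unreachable states extends the bound to every larger $S$. For $\rho=1$, the budgets $D=0$ and $D=T-1$ admit polynomial regret by [Lim et al., 2013]. Theorem 1 shows that every budget strictly between them is exponentially hard.

The next theorem shows that the exponent $L$ is exact.

**Theorem 2.** *Given $\mathcal S,\mathcal A,T,r,\mathcal U,m$ and a positive integer $\rho$, there is a randomized learner such that, for every $p$, $\mathcal F$, $D$ and every $D$-adversary,*
$$\mathbb E\,\Delta_\rho(m)\ \le\ 3T^2\sqrt{S^3A\log(2STm)}\ \sqrt{A^Lm}.$$

This learner is not told $p$, $\mathcal F$ or $D$. Since $\Delta_\rho(m)\le Tm$ always holds, the two theorems give the rate in the abstract. They also locate the limit of polynomial learning.

**Corollary 1.** *Fix $A\ge2$ and let $\rho=\rho(T)$. If $\rho=\Omega(T/\log T)$, then expected regret $\mathrm{poly}(S,T)\sqrt{m\log(2m)}$ is achievable for all $D$. Otherwise, no bound $\mathrm{poly}(S,T)\,m^{1-c}$ with a constant $c>0$ is achievable, even for $D=1$.*

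*Proof.* In the first case $A^L$ is polynomial in $T$, and Theorem 2 applies. In the second, $L/\log T\to\infty$ along a subsequence, on which eventually $\rho\le T-2$. Theorem 1 with $m=A^L$ would then force $A^{cL}\le\mathrm{poly}(T)$, a contradiction. $\square$

Finally, the difficulty is not confined to small differences in value. The learner can lose almost all the reward.

**Theorem 3.** *Let $A\ge2$ and $0<\delta\le1/4$, and let $D,\rho$ be positive integers such that*
$$k:=\Big\lfloor\frac{\delta\lfloor\delta T\rfloor}{\rho\log(1/\delta)}\Big\rfloor\ \ge\ D.$$
*For every $m\le\delta A^k$ and every learner, there are a robust MDP with at most $AT^3$ states and a $D$-adversary with the following property. The start state has $V^{\rho D}(s_0)\ge(1-2\delta)T$, while the learner's expected reward per episode, averaged over the $m$ episodes, is at most $2\delta T$.*

Both lower bounds remain valid if the benchmark policy must be a fixed action sequence.

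## 4 Analysis of the lock

We first show that the key has a high guaranteed value. We then show that it is invisible until the learner executes more than $k$ marked pairs in one episode, and that this rarely happens.

**Lemma 1.** *Playing $z$ guarantees expected reward at least $(T-n)q^n\lambda^{\rho k}$ against every $\rho D$-adversary.*

*Proof.* Fix the adversary's private randomness. There is only one surviving path, and the adversary strikes at most $\rho D$ times along it. Each step survives with probability $q$ if it is not struck, and at least $\theta q$ if it is. So *win* is reached with probability at least $q^n\theta^{\rho D}=q^n\lambda^{\rho k}$. It then pays $1$ for $T-n$ steps. $\square$

**Lemma 2.** *Against the masking adversary, the probability of surviving a step, given the visible history and the current action, is $q$ if the step executes the episode's $c$-th marked pair for some $c>k$. At every other step of the lock it is $\lambda q$.*

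*Proof.* For $c\le k$, write $cD/k=i+x$ with $i$ an integer and $0\le x<1$. Then $N(c)=i+\mathbf 1\{\zeta\le x\}$, so
$$\mathbb E\,\theta^{N(c)}=\theta^i\big(1-(1-\theta)\Pr(\zeta\le x)\big)=\theta^{i+x}=\lambda^c .$$
Consider any sequence of $t$ actions that uses $c$ marked pairs. It survives all $t$ steps with probability
$$q^c(\lambda q)^{t-c}\,\mathbb E\,\theta^{N(\min(c,k))}=(\lambda q)^t\lambda^{-(c-k)_+}. \tag{1}$$
The learner's action probabilities depend only on the visible history, so they cancel when we condition on that history. Also, $\zeta$ is independent of earlier episodes. The claim follows by taking the ratio of (1) for consecutive prefixes. $\square$

The next lemma explains why the states record the last $b$ actions. Without this record, the learner could collect marked pairs at scattered levels, and the bound would lose a binomial factor.

**Lemma 3.** *Suppose that $A^b\ge n^2$, or that $b=0$ and $k=n-1$. For a uniformly random key, any fixed action sequence uses more than $k$ marked pairs with probability at most $2A^{-(k+1)}$.*

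*Proof.* In the second case the sequence must equal the key, which has probability $A^{-(k+1)}$.

In the first case, extend the sequence to $a_0,\dots,a_{n-1}$ if necessary. Say that position $u$ *agrees* if $a_u=z_u$. Positions agree independently with probability $1/A$. Step $t$ is marked exactly when all positions from $\max(0,t-b)$ to $t$ agree.

Suppose that more than $k$ steps are marked, and let $B$ be the set of the first $k+1$. Split $B$ into maximal runs of consecutive steps. Let $j$ be the number of runs that do not start at $0$.

If a run starts at $t\ge1$, then $t$ is marked and $t-1$ is not. Hence $t-b-1\ge0$, and that position disagrees. The $b$ positions $t-b,\dots,t-1$ therefore agree but are unmarked. These stretches are disjoint from $B$. They are also disjoint from each other, because each immediately precedes its own run. So a given set $B$ requires $k+1+bj$ specified positions to agree.

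There are at most $n^2/2$ intervals in $\{1,\dots,n-1\}$. Once the $j$ runs are chosen, the size of $B$ determines the run at $0$, if there is one. A union bound gives probability at most
$$\sum_{j\ge0}\frac{(n^2/2)^j}{j!}A^{-(k+1+bj)}\le e^{1/2}A^{-(k+1)}.\qquad\square$$

With the least $b$ satisfying $A^b\ge n^2$, the lock has at most $An^3+2\le AT^3$ states. With $b=0$ it has $n+2$ states.

Fix a learner. Let $P_z$ be the law of the visible history of $m$ episodes under key $z$ and the masking adversary. Let $P_0$ be its law when every step of the lock survives with probability $\lambda q$. Call an episode *exposed* if the learner executes more than $k$ marked pairs in it, and let $G_z$ count the exposed episodes. Since $P_0$ does not depend on $z$, Lemma 3 gives
$$A^{-n}\sum_z\mathbb E_0G_z\le 2mA^{-(k+1)}.$$
From now on we fix a key with
$$\mathbb E_0G_z\le 2mA^{-(k+1)}. \tag{2}$$

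*Proof of Theorem 1.* Suppose first that $A^L<32T$. The claimed bound is then at most $\sqrt m/20$. Bernoulli bandits with $A$ arms have minimax expected regret at least $\min\{m,\sqrt{Am}\}/20$ [Auer et al., 2002, Theorem 5.1 and its proof]. Such a bandit is a three-state MDP with $\mathcal F=\emptyset$ and unrestricted uncertainty sets, so the claim follows.

Now assume $A^L\ge32T$. Take
$$n=T-1,\quad k=L-1,\quad q=1-\frac1{2n},\quad\lambda=e^{-\varepsilon},\quad\varepsilon=\frac{\min\{1,\sqrt{A^L/m}\}}{24n^2}.$$
Take $b=0$ if $\rho=1$, and otherwise the least $b$ with $A^b\ge n^2$. Since $k=\lfloor(n-1)/\rho\rfloor$, we have $k\ge D$ and $\rho k\le n-1$.

Put $v=(\lambda q)^n$, which is at least $1/4$. Lemma 1 gives
$$V^{\rho D}(s_0)\ge v/\lambda\ge v+\varepsilon/4. \tag{3}$$

Next we bound the learner's reward, which is $1$ for a win and $0$ otherwise. Condition on the earlier episodes. If every step survived with probability $\lambda q$, the winning probability would be $v$. By (1), a winning path with $c$ marked pairs would then have $\lambda^{(c-k)_+}$ times its actual probability. Therefore
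$$P_z(\text{win})-v=\mathbb E_z\big[\mathbf 1\{\text{win}\}(1-\lambda^{(c-k)_+})\big]\le n\varepsilon\,P_z(\text{exposed}).$$
Summing over episodes and using (3),
$$\mathbb E_z\Delta_\rho(m)\ge\varepsilon\big(m/4-n\,\mathbb E_zG_z\big). \tag{4}$$

It remains to transfer (2) to $P_z$, which we do by the change of measure of [Auer et al., 2002]. By Lemma 2, the conditional transition laws under $P_0$ and $P_z$ differ on at most $nG_z$ steps. At each such step their Kullback–Leibler divergence is at most
$$\frac{(q-\lambda q)^2}{q(1-q)}\le2n\varepsilon^2.$$
The chain rule gives $\mathrm{KL}(P_0\|P_z)\le2n^2\varepsilon^2\,\mathbb E_0G_z$. Since $0\le G_z\le m$, Pinsker's inequality and (2) yield
$$\frac{\mathbb E_zG_z}{m}\le 2A^{-L}+n\varepsilon\sqrt{2mA^{-L}}\le\frac1{16n}+\frac{\sqrt2}{24n}\le\frac1{8n}.$$
By (4), the regret is at least $\varepsilon m/8$, which implies the theorem. $\square$

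*Proof of Theorem 3.* Take the stated $k$, together with $n=\lfloor\delta T\rfloor$, $q=1$, $\lambda=\delta^{1/n}$ and the least $b$ with $A^b\ge n^2$. Then $\lambda^{\rho k}\ge e^{-\delta}$, so Lemma 1 gives
$$V^{\rho D}(s_0)\ge(1-\delta)^2T\ge(1-2\delta)T.$$

By Lemma 2, $P_z$ and $P_0$ can be coupled to agree until an episode first becomes exposed. By (2), their total variation distance is at most $2mA^{-(k+1)}\le\delta$. Under $P_0$, every episode is won with probability $\lambda^n=\delta$. Under $P_z$, every episode is therefore won with probability at most $2\delta$, and a win pays at most $T$. $\square$

## 5 Matching upper bound

The idea is to cut the episode into at most $\rho$ blocks and to concede $D$ fresh strikes in each. This removes the coupling between blocks, so the learner only has to explore action sequences of length $L$.

The analysis uses the information-ratio method of [Russo and Van Roy, 2016], the minimax reduction of [Bubeck et al., 2015], and a change of measure in the style of [Foster et al., 2021]. Mixing candidate policies with state-dependent weights also appears in [Liu et al., 2026b].

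We use the following form of the minimax theorem twice. Suppose that payoffs are bounded, one player has finitely many pure strategies, and the other may use any finitely supported mixture. Then the game has a value, and the first player has an optimal mixed strategy.

### 5.1 Block games

Choose $0=t_0<\dots<t_J=T-1$ with $J\le\rho$ and $t_{j+1}-t_j\le L$. A *model* is a triple $h=(p,\mathcal F,D)$, where we may assume $0\le D\le T-1$.

Put $W^h_J(s)=\max_ar(s,a)$. For $j<J$, consider the game that starts in $s$ at time $t_j$, allows $D$ strikes, and pays the learner
$$Y^h_j=\sum_{t=t_j}^{t_{j+1}-1}r(s_t,a_t)+W^h_{j+1}(s_{t_{j+1}})\ \in[0,T].$$
Let $W^h_j(s)$ be its value and $\sigma^h_j(s)$ an optimal strategy of the learner. This strategy uses only the history within the block and fresh randomness.

**Lemma 4.** *In model $h$, $W_0^h(s)\ge V^{\rho D}(s)$ for every $s$.*

*Proof.* Fix $\gamma>0$. In each block game, the adversary has a strategy that holds every strategy of the learner to at most $W^h_j(s)+\gamma$. Let it play these in succession with independent randomness. It strikes at most $JD\le\rho D$ times. By backward induction, it holds every policy to at most $W^h_0(s)+J\gamma$. Let $\gamma\to0$. $\square$

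We now reduce to finitely many models. Divide $[0,1]$ into $Sm$ equal intervals. Put two models in the same *cell* if they have the same $\mathcal F$ and $D$ and their corresponding nominal probabilities lie in the same intervals. Identify each nonempty cell with one model in it. The number $M$ of cells satisfies
$$\log M\le\log\big(T\,2^{SA}(Sm)^{S^2A}\big)\le S^2A\log(2STm). \tag{5}$$

Nominal transitions in the same cell are within total variation distance $\eta=1/(2m)$. Running the same policy and the same striking rule in two such models, and coupling the transitions, gives two facts. If the true model lies in cell $h$, then by Lemma 4 its value satisfies
$$V^{\rho D}(s)\le W_0^h(s)+T^2\eta. \tag{6}$$
Moreover, in the true model, $\sigma^h_j(s)$ guarantees against every $D$-adversary that
$$\mathbb E\,Y^h_j\ge W^h_j(s)-(t_{j+1}-t_j)T\eta. \tag{7}$$

### 5.2 Redrawing the model between blocks

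An *environment* consists of a model, an adversary that respects its budget, and a rule for choosing start states. For fixed $m$ there are finitely many deterministic learners. By the minimax theorem, it suffices to bound the expected regret under an arbitrary finitely supported prior on environments, using a learner that knows the prior.

Fix such a prior, and let $h^*$ be the cell of the true model. Consider one episode. Until the last step of the proof, all probabilities are conditional on the visible history of earlier episodes and on the current start state $s_0$. Let $w$ be the conditional law of $h^*$. The learner plays as in Figure 2.

> 1. Draw a guess $g_0$ from $w$.
> 2. For $j=0,\dots,J-1$:
>    - Play block $j$ with $\sigma_j^{g_j}(s_{t_j})$.
>    - On reaching $s_{t_{j+1}}=s$, draw $g_{j+1}$ afresh from $\Pr(g_j=\cdot\mid s_{t_{j+1}}=s)$.
> 3. At step $T-1$, take an action with the largest reward.

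Figure 2: The policy for one episode.

The distribution in step 2 is determined by the prior and by the learner's rules for blocks $0,\dots,j$, so the definition is not circular. Redrawing has two consequences:

- **(a)** The pairs $(g_{j+1},s_{t_{j+1}})$ and $(g_j,s_{t_{j+1}})$ have the same law. In particular, every $g_j$ has law $w$.
- **(b)** Given $s_{t_j}$, the guess $g_j$ is independent of the environment, its private randomness and all earlier events.

For a step $t$ in block $j$, let $X_t=(s_{t_j},a_{t_j},\dots,s_t,a_t)$ be the history within the block. We define two next-state kernels on these histories.

Draw the environment, its private randomness and the past from their conditional law given $s_{t_j}=s$. Then play the block with any rule that uses only the block history and fresh randomness. The probability of a path is the product of the learner's action probabilities and a factor that does not depend on the rule. Ratios of these factors define a kernel $K(\cdot\mid x)$, which we choose arbitrarily where the denominator vanishes.

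Conditioning also on $h^*=h$ defines $K_h(\cdot\mid x)$ in the same way. If $\Pr(s_{t_j}=s,\,h^*=h)=0$, let $K_h$ be the nominal kernel of $h$ on histories that start at $s$.

By (b), $K$ and $K_h$ are the actual laws of $s_{t+1}$ given $X_t=x$, and given $X_t=x$ and $h^*=h$, whenever these events have positive probability. Let $d_h(x)$ be the total variation distance between $K(\cdot\mid x)$ and $K_h(\cdot\mid x)$.

**Lemma 5.** *The expected regret of the episode is at most*
$$2T^2\eta+T\sum_{j=0}^{J-1}\sum_{t=t_j}^{t_{j+1}-1}\mathbb E\,d_{g_j}(X_t).$$

*Proof.* Let $R$ be the total reward of the episode. Since $g_0$ and $h^*$ have the same law, (6) bounds the expected regret by $T^2\eta+\mathbb E[W_0^{g_0}(s_0)-R]$. By (a), the values at the block boundaries telescope:
$$\mathbb E[W_0^{g_0}(s_0)-R]=\sum_{j=0}^{J-1}\mathbb E\big[W_j^{g_j}(s_{t_j})-Y_j^{g_j}\big].$$

Condition on $g_j=h$ and $s_{t_j}=s$. By (b), the block is generated by $\sigma_j^h(s)$ and $K$. Suppose that it were generated by $\sigma_j^h(s)$ and $K_h$ instead. Then (7) would apply, since $K_h$ represents a mixture of $D$-adversaries in models of cell $h$.

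Couple the two processes step by step. They separate with probability at most
$$\sum_{t=t_j}^{t_{j+1}-1}\mathbb E\big[d_h(X_t)\mid g_j=h,\ s_{t_j}=s\big],$$
and separation changes $Y^h_j$ by at most $T$. Averaging over $h$ and $s$ and summing over $j$ proves the claim. $\square$

Let $I$ be the mutual information between $h^*$ and the visible trajectory of the episode.

**Lemma 6.** *For every step $t$ in block $j$, $\ \mathbb E\,d_{g_j}(X_t)\le2\sqrt{SA^L\,I}$.*

*Proof.* Let $\mu$ be the law of $X_t$. Let $\alpha_h$ be its law given $g_j=h$, and $\beta_h$ its law given $h^*=h$. By (a), $\mu=\sum_hw(h)\alpha_h$. Summing over $w(h)>0$ and $\mu(x)>0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,d_{g_j}(X_t)\le\Big(\sum_{h,x}\frac{w(h)\alpha_h(x)^2}{\mu(x)}\Big)^{1/2}\Big(\sum_{h,x}w(h)\mu(x)d_h(x)^2\Big)^{1/2}.$$

The first sum is at most $\sum_x\max_h\alpha_h(x)$. Each $\alpha_h(x)$ is at most the product of the $K$-probabilities of the transitions in $x$. For a fixed first state and action sequence, these products sum to $1$. There are at most $SA^L$ such choices, so the first sum is at most $SA^L$.

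For the second sum, write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Total variation distance is at most $H$, and $H^2\le\mathrm{KL}$. Write $\mu K$ for the joint law of a history and its next state. The triangle inequality gives
$$\Big(\sum_x\mu(x)d_h(x)^2\Big)^{1/2}\le H(\mu K,\mu K_h)\le H(\mu K,\beta_hK_h)+H(\beta_h,\mu).$$
Let $\kappa_h$ be the divergence of the trajectory law given $h^*=h$ from the unconditional trajectory law. By data processing, both terms on the right are at most $\sqrt{\kappa_h}$. Since $\sum_hw(h)\kappa_h=I$, the second sum is at most $4I$. $\square$

*Proof of Theorem 2.* Let $I_i$ be the value of $I$ in episode $i$. By Lemmas 5 and 6, the conditional expected regret of that episode is at most
$$T^2/m+2T^2\sqrt{SA^LI_i}.$$
We now remove the conditioning. The chain rule for mutual information gives $\sum_i\mathbb E\,I_i\le\log M$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\Delta_\rho(m)\le T^2+2T^2\sqrt{SA^Lm\log M}.$$
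Together with (5), this proves the stated bound for every finitely supported prior. The minimax theorem then gives one randomized learner that satisfies it in every environment. $\square$

## 6 Conclusion

We determined, up to polynomial factors, the cost of improving the benchmark of [Lim et al., 2013] so that it reflects how often the adversary acts. Adapting to the location of the adversary has polynomial cost. Adapting to within an integer factor $\rho$ of its budget costs as much as a bandit with $A^{\lceil(T-1)/\rho\rceil}$ arms, provided that $1\le\rho D\le T-2$ and the state space is large enough.

Our lower bounds use an adversary that reacts within the episode and a state space that grows with the horizon. We have not determined the regret when strikes must be fixed before each episode, or when $S$ is much smaller than $T$. We also leave open whether the polynomial regime of Corollary 1 can be reached by an efficient algorithm.

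## References

[Appel and Kosoy, 2025] Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77.

[Bubeck et al., 2015] Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

[Foster et al., 2021] Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

[Iyengar, 2005] Iyengar, G. N. (2005). Robust dynamic programming. *Math. Oper. Res.*, 30(2):257–280.

[Lim et al., 2013] Lim, S. H., Xu, H., and Mannor, S. (2013). Reinforcement learning in robust Markov decision processes. In *NIPS*. Extended version in *Math. Oper. Res.*, 41(4):1325–1353, 2016.

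[Liu et al., 2026a] Liu, J., Luo, H., Zhang, Z., and Ratliff, L. J. (2026). Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.

[Liu et al., 2026b] Liu, J., Luo, H., Ratliff, L. J., and Zhang, Z. (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

[Lykouris et al., 2021] Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. (2021). Corruption-robust exploration in episodic reinforcement learning. In *COLT*.

[Mannor et al., 2012] Mannor, S., Mebel, O., and Xu, H. (2012). Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML*.

[Nilim and El Ghaoui, 2005] Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5):780–798.

[Russo and Van Roy, 2016] Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17(68):1–30.

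[Schlisselberg et al., 2026] Schlisselberg, O., Lancewicki, T., and Mansour, Y. (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.

[Tian et al., 2021] Tian, Y., Wang, Y., Yu, T., and Sra, S. (2021). Online learning in unknown Markov games. In *ICML*.

[Ye et al., 2024] Ye, C., He, J., Gu, Q., and Zhang, T. (2024). Towards robust model-based reinforcement learning against adversarial corruption. arXiv:2402.08991.
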